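# How accurate are solo spike and slab probabilities? The exact order of the error for every design

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solo method of Chen and Walker gives one regression coefficient a spike and slab prior and the others a Gaussian prior, which yields inclusion probabilities in closed form. We ask how far these are from the inclusion probabilities of the full spike and slab posterior. For known error variance and data drawn from the full model, we find the order of the discrepancy for every design matrix, with constants depending only on the shape of the prior. With $H=(X^TX+\tau^{-2}I)^{-1}X^TX$, the total squared error has order $\sum_jH_{jj}\sum_{k,l\ne j}H_{jk}H_{kl}^3H_{lj}$. We also find the exact orders of the calibration error and of the Kullback–Leibler error over all $2^p$ models. For Gaussian designs with $p\gg n$, the total squared error vanishes if and only if $p\gg n^{5/4}$, and the Kullback–Leibler error if and only if $p\gg n^{3/2}$. When $p$ is proportional to $n$, the solo probabilities are wrong by a constant on average. They are nevertheless calibrated, and no rule using $o(n)$ linear summaries of the response is asymptotically better.

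**Keywords and phrases:** Bayesian variable selection, calibration, inclusion probability, ridge leverage, spike and slab priors.

## 1. Introduction

Consider the linear model

$$Y=X\beta+\sigma\epsilon, \tag{1}$$

where $X$ is $n\times p$ with columns $x_1,\dots,x_p$ and $\epsilon$ is standard normal. A spike and slab prior, [10], [6], attaches to each coefficient an indicator $Z_j$ of whether it is active. The usual summaries of the posterior are the inclusion probabilities $\pi_j=\mathbb P(Z_j=1|Y)$, each of which involves a sum over $2^p$ models.

Chen and Walker [3] avoid this sum by making the prior Gaussian for every coefficient except the $j$th. We write $\tilde\pi_j$ for the resulting solo probability. They argue that $\tilde\pi_j$ can stand in for $\pi_j$, on the basis of simulations and a selection consistency statement modelled on [12]. Consistency, however, compares the two only when both tend to 0 or 1. It leaves open the question studied here: *when the data leave real uncertainty, for which designs is $\tilde\pi_j$ close to $\pi_j$, and how close?*

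The nearest earlier work is that of van den Boom, Reeves and Dunson, [15], [16], who also replace a nuisance term by a Gaussian. Their Gaussian approximation bound is an upper bound, averaged over Gaussian designs, and it involves moments of an intractable posterior. For product approximations, Mukherjee and Sen [11] obtain an error $o(p)$ in the log normalizing constant. Their main assumption is that the squared off-diagonal entries of a suitably scaled $X^TX$ sum to $o(p)$. Quantitative bounds under log-concavity are given in [9]. These two papers concern the law of $\beta$ and the divergence in the direction opposite to ours. Precise asymptotics for posterior marginals are available for random designs with $p$ proportional to $n$; see [2] and [14].

We prove upper and lower bounds that match, for every $n$, $p$ and $X$. They require no randomness or incoherence of the design and no log-concavity of the posterior. To our knowledge, no such characterization was available for any approximation to spike and slab inclusion probabilities.

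Several ideas are borrowed. A solo posterior is a tilted distribution in the sense of expectation propagation, and the formal cumulant expansions of Opper, Paquet and Winther [13] suggest that entrywise powers of a Gaussian posterior covariance should govern its error. Our upper bound uses a version of the higher-order Stein kernels of Fathi [5]. Bounding an information quantity by conditioning on the mixing variables is used in [4]. The approximate normality of ridge statistics, which underlies calibration, is familiar in multiuser detection [7]. Our lower bounds come from an exact identity for solo probabilities, Lemma 3.

Section 2 sets up the model and Section 3 gives the posterior formulas and four lemmas. Section 4 states the main results, and Section 5 evaluates them on particular designs. Section 6 shows what tuning can achieve, and Section 7 discusses limitations. Proofs are in the Appendix.

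## 2. The model

The design is fixed and has no zero column. We treat $\sigma$ as known, as in equation (10) of [3]. In the full model, independently over $j$,

$$\mathbb P(Z_j=1)=q,\qquad \beta_j|Z_j\sim \mathbf N(0,\sigma^2\tau_{Z_j}^2),\qquad 0<\tau_0<\tau_1. \tag{2}$$

Expectations are taken under (1) and (2). The $j$th solo model keeps (2) for $\beta_j$ and takes $\beta_{-j}\sim\mathbf N(0,\sigma^2\tau^2I)$. We use the matched variance $\tau^2=(1-q)\tau_0^2+q\tau_1^2$, the default in Section 6 of [3]. Other choices are treated in Section 6 below.

Put $a=\tau_0^2/\tau^2$, $b=\tau_1^2/\tau^2$, $\theta=b-a$ and $\delta_k=\theta(Z_k-q)$. Then $a<1<b$ and $1+\delta_k\in\{a,b\}$. Define

$$\Omega=I+\tau^2XX^T,\qquad W=\Omega^{-1/2}Y/\sigma,\qquad u_k=\tau\,\Omega^{-1/2}x_k .$$

The full model becomes

$$W|Z\sim\mathbf N\Big(0,\;I+\sum_k\delta_ku_ku_k^T\Big),\qquad \sum_ku_ku_k^T\preceq I. \tag{3}$$

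This covariance lies between $aI$ and $bI$. The $j$th solo model sets $\delta_k=0$ for $k\ne j$.

The design will enter through the $p\times p$ matrix

$$H=(u_j^Tu_k)_{j,k}=(X^TX+\tau^{-2}I)^{-1}X^TX .$$

Its diagonal entries $h_j=H_{jj}$ are the ridge leverages of the covariates, and $h_{\max}$ is the largest. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. Since $0\preceq H\preceq I$,

$$H_{jk}^2\le h_jh_k,\qquad \sum_kH_{jk}^2\le h_j\le1,\qquad \Big\|\sum_kc_ku_k^{\otimes m}\Big\|^2\le\sum_kc_k^2h_k^{m-1}. \tag{4}$$

The last inequality is the Schur product theorem applied to $(I-H)\circ H^{\circ(m-1)}$, where $\circ$ is the entrywise product.

Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $q$ and $\tau_1/\tau_0$ unless stated otherwise.

## 3. Posterior inference

Fix $j$. For $s\in[a,b]$ put

$$\Sigma_s=I+(s-1)u_ju_j^T,\qquad v_s=1+(s-1)h_j\in[a,b],\qquad \Delta=\sum_{k\ne j}\delta_ku_ku_k^T .$$

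Let $\varphi_s$ be the $\mathbf N(0,\Sigma_s)$ density. Let $f_s$ be the $\mathbf N(0,\Sigma_s+\Delta)$ density averaged over $Z_{-j}$. Evaluating these at $W$, we have

$$\pi_j=\frac{qf_b}{(1-q)f_a+qf_b},\qquad \tilde\pi_j=\frac{q\varphi_b}{(1-q)\varphi_a+q\varphi_b},\qquad \frac{\varphi_a}{\varphi_b}=\sqrt{\frac{v_b}{v_a}}\exp\Big\{-\frac{\theta(u_j^TW)^2}{2v_av_b}\Big\}. \tag{5}$$

Each of $f_s$ and $\varphi_s$ is the law of an $\mathbf N(0,s)$ multiple of $u_j$ plus an independent vector whose law is free of $s$. Hence

$$f_s\le\sqrt{b/a}\,f_{s'}\quad\text{and}\quad \varphi_s\le\sqrt{b/a}\,\varphi_{s'}\quad\text{for }s\le s'. \tag{6}$$

In particular $\tilde\pi_j\ge c$.

The two models give the nuisance term the same first three moments. In the full model its fourth cumulant is proportional to the tensor $T_j$ below. Contracting $T_j$ once and twice with $u_j$ gives $t_j$ and $B_j$:

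$$T_j=\sum_{k\ne j}u_k^{\otimes4},\qquad t_j=\sum_{k\ne j}H_{jk}u_k^{\otimes3},\qquad B_j=\sum_{k\ne j}H_{jk}^2u_ku_k^T .$$

Our results are expressed through

$$Q_j=h_j\|t_j\|^2=h_j\sum_{k,l\ne j}H_{jk}H_{kl}^3H_{lj},\qquad Q=\sum_jQ_j,\qquad M=\sum_{j\ne k}h_jh_kH_{jk}^2,$$

and a remainder $R_j=h_j\sum_{k,l\ne j}|H_{jk}H_{kl}^5H_{lj}|$. The terms of $Q_j$ can cancel while those of $R_j$ cannot. The first lemma shows that the remainder is still dominated after summing over $j$.

**Lemma 1.** *For every design,*

*(i) $Q_j$ and $R_j$ are each at most $h_j\sum_{k\ne j}H_{jk}^2h_k^2$, so that $Q\le h_{\max}M$;*

*(ii) $\sum_{j\ne k}h_jh_k^5H_{jk}^2\le8Q$ and $\sum_jR_j\le9Q$.*

The next lemma is the expansion used for upper bounds.

**Lemma 2.** *Let $\gamma|\delta_1\sim\mathbf N(0,1+\delta_1-a/2)$. There is a function $\omega$ with $|\omega|\le C$ such that, for every smooth $\psi$ with bounded derivatives,*

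$$\mathbb E[\delta_1\psi(\gamma)]=\tfrac12\operatorname{Var}(\delta_1)\,\mathbb E\psi''(\gamma)+\mathbb E[\omega(\gamma)\psi^{(4)}(\gamma)].$$

For lower bounds we use $D_j=Z_j/\tilde\pi_j-1$, whose conditional mean given $W$ is $(\pi_j-\tilde\pi_j)/\tilde\pi_j$. Although $\pi_j$ is intractable, the Fourier transform of $D_j$ is explicit. Put

$$\alpha=\theta/v_b,\qquad J=I-\alpha u_ju_j^T,\qquad \nu=\theta/v_b^2,$$

and let $\eta\sim\mathbf N(0,\nu)$ be independent of everything else. The eigenvalues of $J$ lie in $[a/b,1]$.

**Lemma 3.** *For $\xi\in\mathbb R^n$ let $G_\xi=\exp(i\xi^TW+\xi^T\Sigma_a\xi/2)$ and $\chi_\Delta(\xi)=\exp(-\xi^T\Delta\xi/2)$. Then*

$$\mathbb E[D_jG_\xi\,|\,Z_{-j}]=(1-q)\Psi_\Delta(\xi),\qquad \Psi_\Delta(\xi)=\mathbb E_\eta\,\chi_\Delta(J\xi+\eta u_j)-\chi_\Delta(\xi).$$

*Both sides may be differentiated under the expectations, and $\mathbb E_\eta|\eta|^m\chi_\Delta(\eta u_j)\le C_m$ for each $m\ge0$.*

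Differentiating at $\xi=0$ produces the polynomial tensors $\mathcal H_m=i^{-m}\nabla_\xi^mG_\xi|_{\xi=0}$, such as $\mathcal H_2=WW^T-\Sigma_a$. These will be our test functions.

**Lemma 4.** *For symmetric tensors $U$ of orders two and four respectively,*

$$\|\langle U,\mathcal H_2\rangle\|_{L^2}\le C\|U\|,\qquad \|\langle U,\mathcal H_4\rangle\|_{L^2}\le C\big(\|U\|+|\langle U,T_j\rangle|\big).$$

## 4. Main results

The results hold under either of the following conditions.

**Condition 1.** *Gaussian spike: $q\in(0,1)$ and $\tau_1/\tau_0\in(1,\infty)$ are fixed. The quantities $n$, $p$, $X$, $\sigma$ and $\tau$ are arbitrary.*

**Condition 2.** *Point mass spike: $q\in(0,1)$ is fixed, $\tau_0=0$, and $\tau^2\|X\|_{\rm op}^2\le K$ for a fixed $K\ge1$. Constants then depend on $q$ and $K$.*

Condition 2 reduces to Condition 1. With $\vartheta=K/(1+K)$, replace $u_k$ by $u_k/\sqrt\vartheta$ and $\delta_k$ by $\vartheta\delta_k$. Then (3) holds with $a=1-\vartheta>0$, the probabilities are unchanged, and $H$ is multiplied by a constant. We therefore give all proofs for (3) with $a>0$.

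**Theorem 1.** *For every $j$,*

$$c\,Q_j\le\mathbb E(\pi_j-\tilde\pi_j)^2\le C(Q_j+R_j). \tag{7}$$

*Consequently the total error $\mathcal E=\sum_j\mathbb E(\pi_j-\tilde\pi_j)^2$ satisfies*

$$\mathcal E\asymp\sum_jH_{jj}\sum_{k,l\ne j}H_{jk}H_{kl}^3H_{lj}.$$

A small error means little if $\pi_j$ itself hardly moves from $q$. The next statement compares the error with the variation of $\pi_j$.

**Corollary 1.** *We have $\operatorname{Var}\pi_j\asymp h_j^2$ and $\mathbb E(\pi_j-\tilde\pi_j)^2\le Ch_{\max}^2\operatorname{Var}\pi_j$. With $M_0=\sum_jh_j^2$,*

$$c\Big(\frac M{M_0}\Big)^5\le\frac{\mathcal E}{\sum_j\operatorname{Var}\pi_j}\le C\frac M{M_0}.$$

Thus the relative error vanishes along a sequence of designs if and only if $M=o(M_0)$. Uniformly small leverages suffice, however strongly the covariates are correlated.

To assign probabilities to whole models, one multiplies the solo probabilities. Let $\tilde\Pi$ be this product law on $\{0,1\}^p$, let $\Pi$ be the posterior law of $Z$, and put $\mathcal K=\mathbb E\,\mathrm{KL}(\Pi\,\|\,\tilde\Pi)$.

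**Theorem 2.** *We have $\mathcal K\asymp M$. Moreover, every product law $\Pi'$, with any dependence on $X$ and $Y$, satisfies*

$$\mathbb E\,\mathrm{KL}(\Pi\,\|\,\Pi')\ge(1-Ch_{\max})\,\mathcal K .$$

When leverages are small, no factorized approximation can therefore improve on the closed form to first order, whatever its computational cost.

Calibration is a weaker requirement than correctness. It asks that a covariate reported with probability $\tilde\pi_j$ be active with that probability. Define $\mathcal C_j=\|\mathbb P(Z_j=1|\tilde\pi_j)-\tilde\pi_j\|_{L^2}$.

**Theorem 3.** *For every $j$, $\ \mathcal C_j\asymp h_j^{-1}\sum_{k\ne j}H_{jk}^4$.*

For an example, take two standardized covariates with correlation $\rho$, and $n\tau^2=1$. Then $h_1=h_2\in[1/3,1/2]$ and $H_{12}=\rho/(4-\rho^2)$. The root mean square error of $\tilde\pi_1$ has order $|\rho|$, while its calibration error has order $\rho^4$. The first reflects what a nonlinear estimate of $\beta_2$ reveals about $\beta_1$. The second reflects only the fourth cumulant that $\beta_2$ contributes to $u_1^TW$.

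## 5. Particular designs

We begin with the design assumptions of [3]: standardized columns and a bounded largest eigenvalue. Their simulations take $\tau^2=1/n$ when $p>n$. Write $\rho_{jk}=x_j^Tx_k/n$.

**Corollary 2.** *Suppose $\|x_j\|^2=n$ for all $j$, $\|X^TX/n\|_{\rm op}\le K$ and $1/K\le n\tau^2\le K$. Then, with constants depending also on $K$,*

$$\mathcal E\asymp\mathcal K\asymp\sum_{j\ne k}\rho_{jk}^2\ge\frac{p(p-n)}n .$$

For $p\ge2n$, say, the average squared error $\mathcal E/p$ is bounded away from zero on *every* such design.

Much wider designs behave differently. Below, $\asymp_P$ means that the ratio and its reciprocal are bounded in probability over $X$.

**Corollary 3.** *Assume Condition 1, let $X$ have independent standard normal entries, and let $n\to\infty$.*

*(i) If $p/n\to\infty$, $\log p=o(n)$ and $p\tau^2\ge1$, then*

$$\mathcal E\asymp_P\frac{n^5}{p^4}+\frac{n^3}{p^3},\qquad \mathcal K\asymp_P\frac{n^3}{p^2},\qquad \sum_j\operatorname{Var}\pi_j\asymp_P\frac{n^2}p .$$

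*(ii) If $p/n$ and $n\tau^2$ stay bounded away from zero and infinity, then $\mathcal E\asymp_Pp$, whereas $p^{-1}\sum_j\mathcal C_j=O_P(1/p)$.*

In the range $n^{5/4}\ll p\ll n^{3/2}$, the total squared error of the marginals vanishes although the divergence of the joint law grows without bound.

## 6. Limits of tuning

One might hope to remove the error in Corollary 3(ii) by choosing other hyperparameters. For any choice depending only on $X$, and any Gaussian nuisance prior, the solo probability is a function of one linear summary of $Y$. The following result covers all such choices, and rules using many more summaries. Let $S_j(m)$ be the sum of the $m$ largest values of $H_{jk}^2$, $k\ne j$, or of all of them if $m\ge p$.

**Theorem 4.** *For every $r\times n$ matrix $L$ and every function $g$, both possibly depending on $X$ and $j$,*

$$\mathbb E\{\pi_j-g(LY)\}^2\ge\mathbb E(\pi_j-\tilde\pi_j)^2-Ch_jS_j(r+1).$$

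*In the setting of Corollary 3(ii), if $1\le r=o(n)$, then*

$$\sum_j\inf_{L,g}\mathbb E\{\pi_j-g(LY)\}^2=(1-o_P(1))\,\mathcal E .$$

On these designs the matched variance is asymptotically optimal. Removing a fixed fraction of the remaining error requires a number of summaries proportional to $n$.

## 7. Discussion

The solo probability is a good approximation to the posterior probability given one ridge statistic, under the mild requirement of Theorem 3. Theorem 1 measures how far it is from the posterior probability given all the data. The quantities $Q$, $M$ and $h_j^{-1}\sum_{k\ne j}H_{jk}^4$ can all be computed before $Y$ is observed.

The results are averages under the prior, with $\sigma$ known. Their constants are not uniform as $q\to0$ or, outside Condition 2, as $\tau_1/\tau_0\to\infty$. They therefore neither confirm nor contradict the consistency statements of [3], which concern that limit. We also leave open whether $\tilde\Pi$ is within a constant factor of the best product law when some leverages are large.

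## Appendix A: Proofs

**Proof of Lemma 1.** The bound on $Q_j$ is (4) with $m=3$. For $R_j$, use $2|H_{jk}H_{jl}|\le H_{jk}^2+H_{jl}^2$ and $\sum_l|H_{kl}|^5\le\sum_lH_{kl}^4\le h_k^2$.

For (ii), $B_j$ is a contraction of $t_j$ with $u_j$, so

$$\sum_{k\ne j}H_{jk}^4h_k^2\le\sum_{k,l\ne j}H_{jk}^2H_{jl}^2H_{kl}^2=\|B_j\|^2\le Q_j\le1. \tag{8}$$

Summing over $j$ and using symmetry gives

$$\sum_{k\ne l}H_{kl}^6\le\sum_{k\ne l}h_kh_lH_{kl}^4\le Q. \tag{9}$$

Let $A=H-\operatorname{diag}H$. Then $\|A\|_{\rm op}\le1$, so $\|AA^{\circ3}\|^2\le Q$ by (9). For $k\ne j$,

$$H_{jk}h_k^3=\langle t_j,u_k^{\otimes3}\rangle-(AA^{\circ3})_{jk}.$$

The dual form of (4) is $\sum_kh_k^{-2}\langle t_j,u_k^{\otimes3}\rangle^2\le\|t_j\|^2$. Of the two orderings of a pair, the one with $h_j\le h_k$ has the larger value of $h_jh_k^5$. Therefore

$$\begin{aligned}
\sum_{j\ne k}h_jh_k^5H_{jk}^2&\le2\sum_{j\ne k,\;h_j\le h_k}\frac{h_j}{h_k}(H_{jk}h_k^3)^2\\
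&\le4\sum_{j,k}\frac{h_j}{h_k}\langle t_j,u_k^{\otimes3}\rangle^2+4\|AA^{\circ3}\|^2\le8Q .
\end{aligned}$$

This bounds the terms of $\sum_jR_j$ with $k=l$. For $k\ne l$, both $\sum_j|H_{jk}H_{jl}|$ and $|H_{kl}|$ are at most $\sqrt{h_kh_l}$. By (9), these terms sum to at most $Q$. ∎

**Proof of Lemma 2.** Let $\phi_s$ be the $\mathbf N(0,s-a/2)$ density and $m(s)=\int\psi\phi_s$. The heat equation gives $m'=\frac12\int\psi''\phi_s$ and $m''=\frac14\int\psi^{(4)}\phi_s$. With $s_0=qa+(1-q)b$, integration by parts gives

$$m(b)-m(a)=\theta\{(1-q)m'(a)+qm'(b)\}+\int_a^b(s_0-s)m''(s)\,ds .$$

Multiplying by $\theta q(1-q)$ yields the claim, with

$$\omega=\frac{\theta q(1-q)\int_a^b(s_0-s)\phi_s\,ds}{4\{(1-q)\phi_a+q\phi_b\}} .$$

This is bounded because $\phi_s\le C\phi_b$. ∎

**Proof of Lemma 3.** By (5),

$$D_j=Z_j\frac{1-q}q\frac{\varphi_a}{\varphi_b}-(1-Z_j),\qquad \frac{\varphi_a}{\varphi_b}=\frac{v_b}{\sqrt{2\pi\theta}}\int e^{ixu_j^TW-v_av_bx^2/(2\theta)}\,dx .$$

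The event $Z_j=0$ contributes $-(1-q)\chi_\Delta(\xi)$. Given $Z_j=1$, the covariance of $W$ is $\Sigma_b+\Delta$. Writing $z=u_j^T\xi$, this event contributes $(1-q)$ times

$$\frac{v_b}{\sqrt{2\pi\theta}}\int\exp\Big\{-\frac{\theta z^2}2-v_bxz-\frac{x^2}2\Big(h_jv_b+\frac{v_av_b}\theta\Big)\Big\}\chi_\Delta(\xi+xu_j)\,dx .$$

Since $v_a+\theta h_j=v_b$, the exponent equals $-(x+\alpha z)^2/(2\nu)$. Substituting $x=\eta-\alpha z$ proves the identity.

Finally, $\Delta\succeq-(1-a)I$, and $\nu h_j=(v_b-v_a)/v_b^2\le1$. Hence $\chi_\Delta(\eta u_j)\le\exp\{(1-a)\eta^2/(2\nu)\}$, which gives the moment bounds. For bounded $\xi$, the integrand and its derivatives obey the same bound up to a factor $e^{O(1+|\eta|)}$. On the left side, $D_j$ is bounded and $W$ has all moments. Differentiation is therefore justified. ∎

**Proof of Lemma 4.** Write $W=\sum_k\gamma_ku_k+(I-\sum_ku_ku_k^T)^{1/2}\varepsilon$, where $\gamma_k|Z_k\sim\mathbf N(0,1+\delta_k)$ and $\varepsilon$ is standard normal. The density of $\gamma_k$ lies between constant multiples of the $\mathbf N(0,b)$ density.

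The Poincaré inequality $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2$ holds for Gaussian laws. It survives a change of density bounded above and below, and passes to products with the largest of the constants [1, Chapter 4]. The map $(\gamma,\varepsilon)\mapsto W$ has operator norm one, so the inequality holds for $W$.

Apply it repeatedly to $F=\langle U,\mathcal H_m\rangle$ and its derivatives. This gives $\mathbb EF^2\le C\sum_{d=0}^m\|\mathbb E\nabla^dF\|^2$. Here $\nabla^dF$ is $m!/(m-d)!$ times the contraction of $U$ with $\mathcal H_{m-d}$. Expanding $\mathbb EG_\xi$ shows that $\mathbb E\mathcal H_1$ and $\mathbb E\mathcal H_3$ vanish, and that

$$\mathbb E\mathcal H_2=(1-a)u_j^{\otimes2},\qquad \mathbb E\mathcal H_4=3(1-a)^2u_j^{\otimes4}+3\operatorname{Var}(\delta_1)(T_j+u_j^{\otimes4}).$$

Both bounds follow since $\|u_j\|\le1$. ∎

**Proof of Theorem 1.** The formula for $\mathcal E$ follows from (7) and Lemma 1(ii). The proof of (7) uses only (3).

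*Upper bound.* Write $\partial_k=u_k^T\nabla$ and $f=(1-q)f_a+qf_b$. Both $f_s$ and $\varphi_s$ solve the heat equation $\partial/\partial s=\frac12\partial_j^2$. With $e_s=\partial_j^2f_s/f_s-\partial_j^2\varphi_s/\varphi_s$, (5) gives

$$\pi_j-\tilde\pi_j=(1-q)\tilde\pi_j\frac{\varphi_a}f\Big(\frac{f_b}{\varphi_b}-\frac{f_a}{\varphi_a}\Big)=\frac{(1-q)\tilde\pi_j}2\int_a^b\frac{\varphi_a}{\varphi_s}\frac{f_s}f\,e_s\,ds .$$

Let $\mathbb E_s$ denote expectation when $W|Z_{-j}\sim\mathbf N(0,\Sigma_s+\Delta)$. By (6),

$$\mathbb E(\pi_j-\tilde\pi_j)^2\le C\int_a^b\mathbb E_se_s^2\,ds .$$

It suffices to show that $|\mathbb E_s[e_sF]|\le C(Q_j+R_j)^{1/2}$ for all smooth compactly supported $F$ with $\mathbb E_sF^2\le1$.

Put $\mu(w)=u_j^Tw/v_s$ and $F_1=\partial_jF+\mu F$. Since $\partial_j^2\varphi_s/\varphi_s=\mu^2-h_j/v_s$,

$$\mathbb E_s[e_sF]=\mathbb E_s[\partial_jF_1-\mu F_1]=-\frac1{v_s}\sum_{k\ne j}H_{jk}\,\mathbb E_s[\delta_k\partial_kF_1]. \tag{10}$$

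The second equality is Gaussian integration by parts given $Z_{-j}$.

Under $\mathbb E_s$ we can write $W=W'+\sqrt{a/2}\,\varepsilon$, with $W'=\sum_k\gamma_ku_k+\varepsilon'$ and all summands independent. Here $\varepsilon$ is standard normal, and

$$\gamma_k|Z_k\sim\mathbf N(0,1+\delta_k-a/2)\ \ (k\ne j),\qquad \gamma_j\sim\mathbf N(0,s-a/2),$$

$$\varepsilon'\sim\mathbf N\Big(0,(1-a/2)\big(I-\textstyle\sum_ku_ku_k^T\big)\Big).$$

Applying Lemma 2 to each $\gamma_k$ in (10), we obtain

$$-v_s\mathbb E_s[e_sF]=\tfrac12\operatorname{Var}(\delta_1)\,\mathbb E_s\langle t_j,\nabla^3F_1\rangle+\mathbb E_s\langle t',\nabla^5F_1\rangle, \tag{11}$$

where $t'=\sum_{k\ne j}H_{jk}\omega(\gamma_k)u_k^{\otimes5}$. For every value of $\gamma$, we have $h_j\|t'\|^2\le CR_j$.

Now condition on $(\gamma,\varepsilon')$ and integrate by parts in $\varepsilon$. For a tensor $U$ of order $m\le5$, with $\mathrm{He}_m$ the standard Hermite tensor,

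$$\mathbb E_\varepsilon\langle U,\nabla^mF_1\rangle=(2/a)^{(m+1)/2}\,\mathbb E_\varepsilon[F\langle U\otimes u_j,\mathrm{He}_{m+1}(\varepsilon)\rangle]+(2/a)^{m/2}\,\mathbb E_\varepsilon[F\mu\langle U,\mathrm{He}_m(\varepsilon)\rangle].$$

The $L^2$ and $L^4$ norms of $\langle U,\mathrm{He}_m(\varepsilon)\rangle$ are at most $\sqrt{m!}\,\|U\|$ and $3^{m/2}\sqrt{m!}\,\|U\|$ [8, Chapters 3 and 5]. By Hölder's inequality,

$$|\mathbb E_\varepsilon\langle U,\nabla^mF_1\rangle|\le C\|U\|\big(\sqrt{h_j}+|u_j^TW'|\big)(\mathbb E_\varepsilon F^2)^{1/2}.$$

Since $\mathbb E_s(u_j^TW')^2\le bh_j$, the two terms in (11) are bounded by $CQ_j^{1/2}$ and $CR_j^{1/2}$. This proves the upper bound.

*Lower bound.* Let $e=\|\pi_j-\tilde\pi_j\|_{L^2}$ and $\Psi=\mathbb E\Psi_\Delta$. Lemma 3 and $\tilde\pi_j\ge c$ give

$$|\langle U,\nabla^m\Psi(0)\rangle|\le Ce\,\|\langle U,\mathcal H_m\rangle\|_{L^2}. \tag{12}$$

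By independence, $\chi=\mathbb E\chi_\Delta=\exp\Lambda$, where

$$\Lambda(\xi)=\sum_{k\ne j}\lambda(u_k^T\xi),\qquad \lambda(x)=\Gamma(x^2/2),\qquad \Gamma(y)=q\theta y+\log\{1-q+q\exp(-\theta y)\}.$$

We have $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''>0$. The derivatives of $\Gamma$ of order at least two decay exponentially as $y\to\infty$. Thus $\lambda$ is even and nonnegative, its derivatives of order at least two are bounded, and $\lambda(x)=\kappa x^4/24+O(x^6)$ with $\kappa=3\operatorname{Var}\delta_1$. It follows that

$$|\lambda^{(m)}(x)|\le C|x|^{4-m}\ \ (0\le m\le3),\qquad |\lambda^{(4)}(x)-\kappa|\le Cx^2,\qquad \lambda''(x)\ge\Gamma'(x^2/2)\ge c\min(x^2,1). \tag{13}$$

Write $\Lambda_m=\nabla^m\Lambda(\eta u_j)=\sum_{k\ne j}\lambda^{(m)}(\eta H_{jk})u_k^{\otimes m}$, and $B=\|B_j\|\le1$.

First take $m=2$. Since $\nabla^2\chi(0)=0$ and $\chi\ge1$, the last bound in (13) gives

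$$\nabla^2\Psi(0)=J\,\mathbb E_\eta[\chi(\eta u_j)(\Lambda_2+\Lambda_1\Lambda_1^T)]\,J\succeq c\,JB_jJ .$$

Use (12) and Lemma 4 with $U=JB_jJ$. As the eigenvalues of $J$ are at least $a/b$, we find

$$B\le Ce. \tag{14}$$

Next take $m=4$. We have $\sum_{k\ne j}H_{jk}^4=u_j^TB_ju_j\le B$. For a unit vector $x$,

$$\sum_{k\ne j}|H_{jk}|^3|u_k^Tx|\le\Big(\sum_{k\ne j}H_{jk}^4\Big)^{1/2}(x^TB_jx)^{1/2}\le B .$$

Also, (8) shows that $\|\sum_{k\ne j}c_ku_k^{\otimes m}\|\le B$ whenever $|c_k|\le H_{jk}^2$ and $m\ge2$. Together with (4) and (13), these facts give

$$0\le\Lambda_0\le C\eta^4B,\qquad \|\Lambda_1\|\le C|\eta|^3B,\qquad \|\Lambda_2\|+\|\Lambda_4-\kappa T_j\|\le C\eta^2B,\qquad \|\Lambda_3\|\le C|\eta| .$$

Every term of $\nabla^4\chi/\chi$ other than $\Lambda_4$ contains a factor $\Lambda_1$ or $\Lambda_2$. Put $\bar\chi=\mathbb E_\eta\chi(\eta u_j)$. The moment bounds in Lemma 3 yield

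$$\nabla^4\Psi(0)=\kappa(\bar\chi J^{\otimes4}T_j-T_j)+O(B),\qquad 0\le\bar\chi-1\le\mathbb E_\eta[\Lambda_0\chi(\eta u_j)]\le CB,$$

where $O(B)$ refers to the tensor norm.

Let $U$ be the symmetrization of $u_j\otimes t_j$. In the expansion of $(I-\alpha u_ju_j^T)^{\otimes4}T_j$, each term with two or more contractions has norm $O(B)$. Therefore $J^{\otimes4}T_j=T_j-4\alpha U+O(B)$. Further, using $\|t_j\|^2\le h_j$,

$$\|U\|^2=\tfrac14(Q_j+3B^2)\in[Q_j/4,\,Q_j],\qquad \langle U,T_j\rangle=\|t_j\|^2\le Q_j^{1/2}.$$

It follows that

$$\langle U,\nabla^4\Psi(0)\rangle\le-\alpha\kappa Q_j+CBQ_j^{1/2}.$$

By (12) and Lemma 4, the left side is at least $-CeQ_j^{1/2}$. Hence $Q_j^{1/2}\le C(e+B)$, and (14) completes the proof. ∎

**Proof of Corollary 1.** We have

$$\operatorname{Cov}\{\pi_j,(u_j^TW)^2\}=\operatorname{Cov}\{Z_j,(u_j^TW)^2\}=q(1-q)\theta h_j^2$$

and $\mathbb E(u_j^TW)^4\le Ch_j^2$. Thus $\operatorname{Var}\pi_j\ge ch_j^2$. By (7) and Lemma 1(i), $\mathbb E(\pi_j-\tilde\pi_j)^2\le Ch_j^2h_{\max}^2$. By (5), $|\tilde\pi_j-q|\le C\{h_j+(u_j^TW)^2\}$. These give $\operatorname{Var}\pi_j\le Ch_j^2$ and the first two claims.

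The upper bound in the display follows from $Q\le M$. For the lower bound, put $M(x)=\sum_{j\ne k}(h_jh_k)^xH_{jk}^2$. Symmetry and the arithmetic–geometric mean inequality give $M(1/2)\le M_0$ by (4), and $M(3)\le8Q$ by Lemma 1(ii). Hölder's inequality then gives $M^5\le M(1/2)^4M(3)\le8M_0^4Q$. ∎

**Proof of Theorem 2.** Write $\mathrm{kl}$ for the Bernoulli divergence. Put $\pi_j^<=\mathbb P(Z_j=1|W,Z_1,\dots,Z_{j-1})$ and $\pi_j^*=\mathbb P(Z_j=1|W,Z_{-j})$. The chain rule gives $\mathcal K=\sum_j\mathbb E\,\mathrm{kl}(\pi_j^<,\tilde\pi_j)$. Define

$$\zeta_j=\Delta u_j=\sum_{k\ne j}\delta_kH_{jk}u_k,\qquad \zeta_j'=\sum_{k<j}\delta_kH_{jk}u_k,\qquad y_j=u_j^T\zeta_j,\qquad y_j'=u_j^T\zeta_j' .$$

By independence of the $\delta_k$ and symmetry of $H$,

$$\sum_jh_j\mathbb E\|\zeta_j\|^2=2\sum_jh_j\mathbb E\|\zeta_j'\|^2=\operatorname{Var}(\delta_1)M,\qquad \sum_j\mathbb Ey_j^2=2\sum_j\mathbb Ey_j'^2. \tag{15}$$

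*Upper bound.* With $w_s=(\Sigma_s+\Delta)^{-1}u_j$,

$$\operatorname{logit}\pi_j^*=\operatorname{logit}q+\frac12\int_a^b\{(w_s^TW)^2-w_s^Tu_j\}\,ds .$$

The same formula with $u_j/v_s$ in place of $w_s$ gives $\operatorname{logit}\tilde\pi_j$. Both vectors have norm at most $C\sqrt{h_j}$, and their difference is $-(\Sigma_s+\Delta)^{-1}\zeta_j/v_s$. Given $Z$, the vector $W$ is Gaussian with covariance at most $bI$. So the difference $\ell_j$ of the two logits satisfies

$$\mathbb E[\ell_j^4|Z]^{1/2}\le Ch_j\|\zeta_j\|^2. \tag{16}$$

Since $\mathrm{kl}(\pi_j^*,\tilde\pi_j)\le\ell_j^2/8$, convexity and (15) give $\mathcal K\le\sum_j\mathbb E\ell_j^2/8\le CM$.

*Lower bound.* Let $e_j=\|\pi_j^<-\tilde\pi_j\|_{L^2}$. Pinsker's inequality gives $2\sum_je_j^2\le\mathcal K$. For every function $F$ of $(W,Z_1,\dots,Z_{j-1})$,

$$|\mathbb E[D_jF]|\le Ce_j\|F\|_{L^2}. \tag{17}$$

First take $F=y_j'$. We have $\Psi_\Delta(0)=(1+\nu y_j)^{-1/2}-1$, with $1+\nu y_j\in[a,b]$. As a function of $y_j$, this has slope at most $-c$. Since $y_j'$ is centered and independent of $y_j-y_j'$, it follows that $\mathbb E[y_j'\Psi_\Delta(0)]\le-c\,\mathbb Ey_j'^2$. Lemma 3 and (17) give $\|y_j'\|_{L^2}\le Ce_j$. By (15),

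$$\sum_j\mathbb Ey_j^2\le C\mathcal K. \tag{18}$$

Next take $F=u_j^T\mathcal H_2\zeta_j'$. With $m_j=h_j\mathbb E\|\zeta_j'\|^2$, conditioning on $Z$ shows that $\mathbb EF^2\le Cm_j$. Direct differentiation gives

$$\nabla^2\Psi_\Delta(0)=\Delta+J\,\mathbb E_\eta\big[\exp(-\eta^2y_j/2)(\eta^2\zeta_j\zeta_j^T-\Delta)\big]J .$$

Hence

$$\begin{aligned}
u_j^T\nabla^2\Psi_\Delta(0)\zeta_j'&=\zeta_j^T\zeta_j'-(1-\alpha h_j)(1+\nu y_j)^{-3/2}(\zeta_j^T\zeta_j'-\alpha y_jy_j')\\
&=\alpha h_j\,\zeta_j^T\zeta_j'+O\big(|y_j|\sqrt{h_j}\,\|\zeta_j'\|\big),
\end{aligned}$$

because $\|\zeta_j\|\le C\sqrt{h_j}$ and $|y_j'|\le\sqrt{h_j}\|\zeta_j'\|$. The leading term has expectation $\alpha m_j$. Lemma 3 and (17) therefore give $m_j\le C(e_j+\|y_j\|_{L^2})\sqrt{m_j}$, so that $m_j\le C(e_j^2+\mathbb Ey_j^2)$. Summing, and using (15) and (18), we obtain $M\le C\mathcal K$.

*Other product laws.* If $\Pi'$ has marginals $\pi_j'$, then

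$$\mathrm{KL}(\Pi\|\Pi')-\mathrm{KL}(\Pi\|\tilde\Pi)=\sum_j\{\mathrm{kl}(\pi_j,\pi_j')-\mathrm{kl}(\pi_j,\tilde\pi_j)\}\ge-\sum_j\mathrm{kl}(\pi_j,\tilde\pi_j).$$

When $|u_j^TW|\le1$, (5) gives $\tilde\pi_j\in[c,1-c]$, so $\mathrm{kl}(\pi_j,\tilde\pi_j)\le C(\pi_j-\tilde\pi_j)^2$. Otherwise, convexity gives $\mathrm{kl}(\pi_j,\tilde\pi_j)\le(u_j^TW)^2\,\mathbb E[\ell_j^2|W]$. By (16), this last quantity has expectation at most $Ch_j^2\mathbb E\|\zeta_j\|^2$. Theorem 1 and Lemma 1(i) now give

$$\sum_j\mathbb E\,\mathrm{kl}(\pi_j,\tilde\pi_j)\le C(Q+h_{\max}M)\le Ch_{\max}\mathcal K .\qquad∎$$

**Proof of Theorem 3.** Let $P$ be the orthogonal projection onto any subspace containing $u_j$. Within that subspace, $(Z,PW)$ satisfies (3) with vectors $Pu_k$. The numbers $H_{jk}$, for this $j$, and the solo probability $\tilde\pi_j$ are unchanged. Thus (7) and Lemma 1(i) apply to $\pi_j^P=\mathbb P(Z_j=1|PW)$, with quantities $Q_j^P$ and $R_j^P$ computed from the projected vectors.

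Take the subspace spanned by $u_j$. Then $\pi_j^P$ is an even function of $u_j^TW$, and $\tilde\pi_j$ is strictly increasing in $|u_j^TW|$. Hence $\pi_j^P=\mathbb P(Z_j=1|\tilde\pi_j)$. The projected Gram matrix has entries $H_{jk}H_{jl}/h_j$. Every term of $Q_j^P$ is then nonnegative, and

$$R_j^P\le Q_j^P=\Big(h_j^{-1}\sum_{k\ne j}H_{jk}^4\Big)^2 .$$

The claim follows from (7). ∎

**Proof of Corollary 2.** Put $\Phi=\tau^2X^TX$. Its operator norm is at most $K^2$ and its diagonal entries are at least $1/K$. Since $H\succeq\Phi/(1+K^2)$, all $h_j$ are bounded below. Lemma 1 then gives $Q\asymp M\asymp\|H-\operatorname{diag}H\|^2$.

On symmetric matrices with spectrum in $[1,1+K^2]$, inversion is bi-Lipschitz for $\|\cdot\|$ and preserves diagonality. As $I-H=(I+\Phi)^{-1}$, the distances of $H$ and $\Phi$ from the diagonal matrices are comparable:

$$\|H-\operatorname{diag}H\|^2\asymp\|\Phi-\operatorname{diag}\Phi\|^2\asymp\sum_{j\ne k}\rho_{jk}^2 .$$

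The matrix $(\rho_{jk})$ has trace $p$ and rank at most $n$. Its squared norm is therefore at least $p^2/n$, which is Welch's bound [17]. ∎

**Proof of Corollary 3.** The law of $H$ is orthogonally invariant. So $(H_{jk})_{k\ne j}$ is spherically symmetric in $\mathbb R^{p-1}$, with squared length $N_j\le h_j$. Consequently

$$\mathbb E_X\Big[\sum_{k\ne j}H_{jk}^4\,\Big|\,N_j\Big]=\frac{3N_j^2}{p+1}. \tag{19}$$

(i) With probability tending to one, all eigenvalues of $XX^T$ are $p(1+o(1))$ and all $\|x_j\|^2$ are $n(1+o(1))$. On this event $I/3\preceq\sum_ku_ku_k^T\preceq I$, and $h_j\asymp n/p$ uniformly in $j$. Hence $\sum_{j\ne k}H_{jk}^2=\operatorname{tr}H^2-\sum_jh_j^2\asymp n$. Theorem 2 and Corollary 1 give the last two claims.

Let $T=\sum_ku_k^{\otimes4}$, so that $\|T\|^2=\sum_{k,l}H_{kl}^4$. Writing $T(u_j)$ for contraction with $u_j$, we have $t_j=T(u_j)-h_ju_j^{\otimes3}$. Moreover,

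$$\sum_j\|T(u_j)\|^2\asymp\|T\|^2,\qquad \sum_j\|h_ju_j^{\otimes3}\|^2=\sum_jh_j^5\le h_{\max}\|T\|^2=o(\|T\|^2).$$

Thus $Q\asymp(n/p)\sum_{k,l}H_{kl}^4$. The diagonal part of this sum has order $n^4/p^3$. The off-diagonal part is at least $cn^2/p^2$ by the Cauchy–Schwarz inequality. It is $O_P(n^2/p^2)$ by (19), applied on the events $N_j\le Cn/p$. Theorem 1 gives the first claim.

(ii) With probability tending to one, $\Phi=\tau^2X^TX$ has bounded operator norm and diagonal entries bounded below. Also $\|\Phi-\operatorname{diag}\Phi\|^2=(1+o_P(1))\tau^4np^2$. The proof of Corollary 2 gives $\mathcal E\asymp_Pp$ and a lower bound on all $h_j$. Theorem 3 and (19) then give $\sum_j\mathcal C_j=O_P(1)$. ∎

**Proof of Theorem 4.** Let $P$ project onto the span of $u_j$ and the rows of $L\Omega^{1/2}$, and use the notation of the proof of Theorem 3. Both $g(LY)$ and $\tilde\pi_j$ are functions of $PW$, and $\pi_j^P=\mathbb E[\pi_j|PW]$. Therefore

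$$\mathbb E\{\pi_j-g(LY)\}^2\ge\mathbb E(\pi_j-\pi_j^P)^2=\mathbb E(\pi_j-\tilde\pi_j)^2-\mathbb E(\pi_j^P-\tilde\pi_j)^2 .$$

The numbers $\|Pu_k\|^2$ lie in $[0,1]$ and sum to at most $\operatorname{tr}P\le r+1$. By (7) and Lemma 1(i),

$$\mathbb E(\pi_j^P-\tilde\pi_j)^2\le Ch_j\sum_{k\ne j}H_{jk}^2\|Pu_k\|^4\le Ch_jS_j(r+1).$$

For the second claim, $S_j(m)^2\le m\sum_{k\ne j}H_{jk}^4$. So (19) gives $\sum_jS_j(r+1)=O_P(\sqrt{rp})=o_P(p)$, whereas $\mathcal E\asymp_Pp$. The sum of the infima is also at most $\mathcal E$, because $\tilde\pi_j$ is itself a function of one linear summary. ∎
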